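# Short Proofs for Optimization under Connected Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected uncertainty sets let the outcome of one period shape the uncertainty of the next. Nohadani and Sharma reformulated a distributionally robust constraint over such sets as a system of quadratic inequalities. Their proof exchanges suprema with expectations and then dualizes a moment problem in every period, so it relies on measurable selection and on duality over measures. We give a proof that needs neither. The multipliers are read off the worst-case cost-to-go by separating two finite-dimensional convex sets. We also supply the constraint qualification that the original statement leaves implicit, and show that it cannot be dropped. The two ellipsoidal reformulations of the same paper each follow from a single summation.

## 1. Introduction

Plans that extend over several periods are often exposed to uncertainty with memory, such as autocorrelated wind power (Lorca and Sun 2015). Robust optimization (RO) protects a plan against all realizations in a set (Ben-Tal et al. 2009). Distributionally robust optimization (DRO) protects it against all distributions in a set (Delage and Ye 2010). Nohadani and Sharma (2022), hereafter NS, bring memory into both through *connected uncertainty* (CU) sets, whose parameters are functions of earlier realizations.

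Their most general exact result, Theorem 4, is the main theorem treated here. It concerns arbitrary losses and moment sets whose mean bounds depend on the previous realization. It states that the worst-case expected loss is at most $B$ exactly when a certain chain of quadratic majorants exists.

### 1.1. Background on the Existing Proof

The proof in NS has two parts. The first, their Proposition 1, turns the supremum over joint distributions into nested suprema. The nested value functions must be measurable for this, and a nearly optimal distribution must be chosen measurably at each of a continuum of states. Such steps are normally justified by selection theorems (Bertsekas and Shreve 1978). Pichler and Shapiro (2021) study nested formulations in general.

The second part replaces each supremum by its dual. It uses strong duality, with attainment, for moment problems (Isii 1962, Shapiro 2001). NS take both the selections and the duality for granted.

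Recent duality proofs for transport-based DRO likewise combine convex duality with an interchange principle (Zhang et al. 2022, Chen and Roth 2026). We know of no other proof of the theorem of NS.

### 1.2. Positioning

The closest work in method is Beiglböck and Nutz (2014). Building on Burkholder's approach to martingale inequalities, they use finitely supported laws to avoid measurability questions, and they obtain pathwise certificates from supergradients. We borrow both ideas. They prove a dynamic programming identity for finitely supported martingales and reach general martingales by a further argument, such as a martingale version of Tchakaloff's theorem.

We instead define the value function over all admissible laws and only *test* it against finitely supported distributions. One inequality then suffices. The value function is never integrated, and no dynamic programming identity or reduction to finite supports is required.

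The other ingredients are classical. Separation in moment space goes back to Isii (1962) and Kemperman (1968). Following the better of several policies at each state is the Eaton–Zadeh improvement (see Blackwell 1965). The summation in Section 2.2 is the adjoint identity of optimal control (Bryson and Ho 1969).

### 1.3. Example

Theorem 4 of NS is printed without a constraint qualification, but it needs one. Take a single period with support $[1,2]$ and moment bounds $|\mathbb E[d]|\le 1$ and $\mathbb E[d^2]\le 2$. Only the point mass at $1$ is feasible, so the loss $h(d)=\sqrt{d-1}$ satisfies the constraint with $B=0$. The reformulation would produce a quadratic $\ell$ with $\ell\ge h$ on $[1,2]$ and $\ell(1)\le 0$. No such quadratic exists.

We therefore impose the usual relative-interior condition, which is weaker than strict feasibility.

### 1.4. Contributions

- We prove Theorem 4 of NS (Theorem 3 below) for arbitrary Borel supports and losses. No compactness, continuity or convexity is assumed.
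- We show that the constraint qualification is the weakest possible for one period and a support with nonempty interior.
- We recover their Theorem 5 and Proposition 1 as by-products, without the qualification.
- We prove each of their ellipsoidal Theorems 1 and 2 by one summation. Their remaining Theorem 3 is already a direct application of linear programming duality.

**Notation.** Absolute values of vectors and inequalities between vectors are componentwise, and $R\cdot M=\operatorname{tr}(RM)$ for symmetric matrices. We write $\operatorname{conv}$ for the convex hull and $\operatorname{ri}$ for the relative interior. The decisions $x_1,\dots,x_T$ are fixed throughout. Apart from basic integration theory, we use one outside result.

**Separation theorem** (Rockafellar 1970, Theorems 11.1 and 11.3). *Two nonempty convex sets $C,C'$ in a finite-dimensional space have disjoint relative interiors if and only if there is a linear functional $f$ with $f(u)\le f(u')$ for all $u\in C$ and $u'\in C'$, the inequality being strict for some pair.*

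## 2. Connected Sets in RO

This section is independent of Section 3.

### 2.1. Model

The constraint is
$$\sum_{t=1}^T d_t^\top x_t\le B\quad\text{for all trajectories with}\quad d_t=\mu_t+L_tu_t,\ \ \|u_t\|_2\le r_t. \tag{C-RO}$$
Either the center $\mu_t$ or the matrix $\Sigma_t=L_tL_t^\top$ depends on the past. NS eliminate one period at a time and track the resulting constraints by induction. We fix a whole trajectory and sum over it.

### 2.2. Dependent Centers

Let $\mu_1$ and the matrices $L_t$ be given, and let $\mu_{t+1}=A_t\mu_t+F_td_t+c_t$, where we set $A_T$, $F_T$ and $c_T$ to zero. Starting from $y_{T+1}=0$, define
$$w_t=x_t+F_t^\top y_{t+1},\qquad y_t=w_t+A_t^\top y_{t+1}.$$

**Theorem 1** (NS, Theorem 1). *Constraint (C-RO) is equivalent to*
$$\mu_1^\top y_1+\sum_{t=1}^{T}c_t^\top y_{t+1}+\sum_{t=1}^T r_t\|L_t^\top w_t\|_2\le B.$$

*Proof.* The definitions give
$$d_t^\top x_t+\mu_{t+1}^\top y_{t+1}=\mu_t^\top y_t+c_t^\top y_{t+1}+u_t^\top L_t^\top w_t .$$
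Summing over $t$ cancels the intermediate centers:
$$\sum_t d_t^\top x_t=\mu_1^\top y_1+\sum_t c_t^\top y_{t+1}+\sum_t u_t^\top L_t^\top w_t .$$
The $u_t$ range independently over their balls, and the maximum of $u_t^\top L_t^\top w_t$ is $r_t\|L_t^\top w_t\|_2$. ∎

The two sums in the theorem are the quantities $C_1$ and $R_1$ of NS. Their definition of $R_k$ omits the transpose on $F_k$, which their proof includes.

### 2.3. Dependent Matrices

Now let the centers be fixed, and put $e_t=d_t-\mu_t$. Let
$$\Sigma_{t+1}=a_t\Sigma_t+f_te_te_t^\top+C_t,\qquad a_t,f_t\ge0,\quad C_t\succeq0 .$$
Set $A_{k,t}=\prod_{j=k}^{t-1}a_j$. (NS print the upper limit $t$, but their proof uses $A_{t,t}=1$ and $A_{k,t}=a_kA_{k+1,t}$, which give this product.) Put $\kappa_{k,t}=r_t\sqrt{A_{k+1,t}f_k}$. For an array $n=(n_{k,t})_{k<t}$ of signs $\pm1$, define
$$y_k=x_k+\sum_{t>k}n_{k,t}\kappa_{k,t}\,y_t,\qquad
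\rho_t(n)=r_t\sqrt{A_{1,t}}\,\|L_1^\top y_t\|_2+\sum_{k<t}r_t\sqrt{A_{k+1,t}\,y_t^\top C_ky_t}.$$

**Theorem 2** (NS, Theorem 2). *If $\sum_t\mu_t^\top x_t+\sum_t\rho_t(n)\le B$ for every $n$, then (C-RO) holds.*

*Proof.* Fix a trajectory. For $k=T-1,\dots,1$ in turn, the vectors $y_t$ with $t>k$ are already determined. Choose $n_{k,t}$ so that $n_{k,t}\,e_k^\top y_t=|e_k^\top y_t|$. Then
$$e_k^\top x_k=e_k^\top y_k-\sum_{t>k}\kappa_{k,t}|e_k^\top y_t|. \tag{1}$$
Unrolling the update gives $\Sigma_t=A_{1,t}\Sigma_1+\sum_{k<t}A_{k+1,t}(f_ke_ke_k^\top+C_k)$. By Cauchy–Schwarz and subadditivity of the square root,
$$e_t^\top y_t\le r_t\sqrt{y_t^\top\Sigma_ty_t}\le\rho_t(n)+\sum_{k<t}\kappa_{k,t}|e_k^\top y_t|. \tag{2}$$
Sum (1) over $k$ and (2) over $t$. The double sums cancel, leaving $\sum_te_t^\top x_t\le\sum_t\rho_t(n)$. ∎

Each trajectory thus selects one of the $2^{T(T-1)/2}$ constraints, and that constraint alone protects against it.

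## 3. Connected Sets in DRO

### 3.1. Model

Let $\Xi_1,\dots,\Xi_T\subseteq\mathbb R^m$ be Borel sets, and let $h_t(d)=h_t(x_t,d)$ be real-valued Borel functions on them. In period $t$, we write $z\in\Xi_{t-1}$ for the previous realization and $d\in\Xi_t$ for the current one. The set $\Xi_0$ is a single point, which we usually omit as an argument.

Let $\mu_1$ be given, and let $\mu_t(z)=A_tz+b_t$ for $t\ge2$. The CU set $\mathcal U_t(z)$ consists of the distributions $Q$ on $\Xi_t$ with
$$\big|\mathbb E_Q[d]-\mu_t(z)\big|\le\delta_t,\qquad \mathbb E_Q\big[(d-\mu_t^0)(d-\mu_t^0)^\top\big]\preceq\Sigma_t .$$
A *policy* of the adversary is a sequence $\pi=(P_1,\dots,P_T)$ of Borel kernels with $P_t(\cdot\mid z)\in\mathcal U_t(z)$ for all $t$ and $z$. The laws generated by policies form the joint set of NS, and the constraint is
$$\sup_\pi\ \mathbb E_\pi\Big[\sum_{t=1}^Th_t(d_t)\Big]\le B. \tag{C-DRO}$$
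So that it is meaningful, we take the joint set to be nonempty and these expectations to exist, possibly with infinite values. Any integral whose negative part diverges is read as $-\infty$. This convention keeps integration monotone.

To describe the moment conditions geometrically, put $M_t=\Sigma_t-\mu_t^0(\mu_t^0)^\top$ and
$$\begin{aligned}
\phi_t(d)&=\big(d,\ dd^\top-\mu_t^0d^\top-d(\mu_t^0)^\top\big),\\
K_t&=\operatorname{conv}\phi_t(\Xi_t),\\
D_t(z)&=\{(y,Y): |y-\mu_t(z)|\le\delta_t,\ Y\preceq M_t\}.
\end{aligned}$$
These objects lie in the space of pairs of a vector and a symmetric matrix, with inner product $\langle(q,R),(y,Y)\rangle=q^\top y+R\cdot Y$. A distribution $Q$ on $\Xi_t$ belongs to $\mathcal U_t(z)$ exactly when $\mathbb E_Q[\phi_t]\in D_t(z)$.

**Assumption 1.** *For all $t$ and $z\in\Xi_{t-1}$, $\ \operatorname{ri}K_t\cap\operatorname{ri}D_t(z)\neq\emptyset$.*

This holds if each $\mathcal U_t(z)$ has a member that satisfies the moment bounds strictly. Indeed, its moment vector lies both in the interior of $D_t(z)$ and in the closure of $K_t$, which is the closure of $\operatorname{ri}K_t$. Unlike strict feasibility, the assumption also permits $\delta_t=0$.

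### 3.2. Exact Reformulation

The variables of the reformulation are functions $p_t(z)\in\mathbb R$, $q_t^u(z)\ge0$, $q_t^l(z)\ge0$ and $R_t(z)\succeq0$, which we call *multipliers*. As in NS, no regularity in $z$ is required. Suppressing their argument $z$, define
$$\begin{aligned}
\ell_t(z,d)&=p_t+(q_t^u-q_t^l-2R_t\mu_t^0)^\top d+d^\top R_td,\\
v_t(z)&=p_t+(q_t^u-q_t^l)^\top\mu_t(z)+(q_t^u+q_t^l)^\top\delta_t+R_t\cdot M_t,
\end{aligned}$$
and $v_{T+1}=0$. Since $\ell_t(z,d)=p_t+\langle(q_t^u-q_t^l,R_t),\phi_t(d)\rangle$, the moment bounds give
$$\mathbb E_Q[\ell_t(z,\cdot)]\le v_t(z)\qquad\text{for all }Q\in\mathcal U_t(z). \tag{3}$$

**Theorem 3** (NS, Theorem 4). *Constraint (C-RO) holds if there are multipliers with*
$$v_1\le B,\qquad h_t(d)+v_{t+1}(d)\le\ell_t(z,d)\quad\forall (z,d)\in\Xi_{t-1}\times\Xi_t,\ \ t=1,\dots,T. \tag{S}$$
*Under Assumption 1, the converse also holds.*

System (S) is exactly the system of NS. Substituting $\mu_{t+1}(d)=A_{t+1}d+b_{t+1}$ turns $\ell_t(z,d)-v_{t+1}(d)$ into their expression $\alpha_t+\beta_t^\top d+d^\top R_td$.

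*Proof.* The cost-to-go of a policy $\pi$ is given by the Borel functions
$$J_{T+1}^\pi=0,\qquad J_t^\pi(z)=\mathbb E_{P_t(\cdot\mid z)}\big[h_t+J_{t+1}^\pi\big].$$
Let $V_t(z)=\sup_\pi J_t^\pi(z)$. By Fubini's theorem, (C-RO)'s distributional counterpart (C-DRO) says that $V_1\le B$.

*Sufficiency.* Assume (S) and fix $\pi$. If $J^\pi_{t+1}\le v_{t+1}$, then $h_t+J^\pi_{t+1}\le\ell_t(z,\cdot)$. Both sides are Borel, so integrating and using (3) gives $J_t^\pi(z)\le v_t(z)$. Descending from $t=T$, we obtain $J_1^\pi\le v_1\le B$.

*Necessity: a convex set below the value.* Let
$$G_t=\operatorname{conv}\big\{(\phi_t(d),a):\ d\in\Xi_t,\ a\in\mathbb R,\ a<h_t(d)+V_{t+1}(d)\big\}.$$
We claim that
$$(s,a)\in G_t\ \text{ and }\ s\in D_t(z)\quad\Longrightarrow\quad a<V_t(z). \tag{4}$$
Write $(s,a)=\sum_i\theta_i(\phi_t(d^i),a_i)$ as a finite convex combination of generators of $G_t$, with positive weights. The distribution $Q$ that gives weight $\theta_i$ to $d^i$ belongs to $\mathcal U_t(z)$. For each $i$, pick a policy $\pi^i$ with $a_i<h_t(d^i)+J_{t+1}^{\pi^i}(d^i)$.

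Merge these policies into one policy $\pi$: in each period $\tau$ and state $z'$, use the kernel of the first $\pi^i$ that maximizes $J_\tau^{\pi^i}(z')$. Only finitely many Borel functions are compared, so the new kernels are Borel. By backward induction and monotonicity of the integral, $J_\tau^\pi\ge\max_iJ_\tau^{\pi^i}$ for all $\tau$.

Now change the period-$t$ kernel of $\pi$ to $Q$ at the single state $z$. The result is again a policy, with the same $J_{t+1}^\pi$. Hence
$$V_t(z)\ge\sum_i\theta_i\big(h_t(d^i)+J_{t+1}^\pi(d^i)\big)>\sum_i\theta_ia_i=a,$$
which proves (4).

*Necessity: separation.* Assume (C-DRO) and Assumption 1. If $V_{t+1}>-\infty$ everywhere, then $G_t$ projects onto $K_t$. Since $K_t$ meets $D_t(z)$, (4) gives $V_t(z)>-\infty$. Starting from $V_{T+1}=0$, we conclude that $V_t>-\infty$ and that $G_t$ projects onto $K_t$, for every $t$.

Fix $t$ and $z$ with $V_t(z)<\infty$. By (4), the convex sets $G_t$ and $D_t(z)\times\{V_t(z)\}$ are disjoint. The separation theorem gives $\lambda=(q,R)$ and $\gamma\in\mathbb R$ with
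$$\gamma a-\langle\lambda,s\rangle\le\gamma V_t(z)-\langle\lambda,s'\rangle\qquad\forall (s,a)\in G_t,\ s'\in D_t(z),$$
and with strict inequality somewhere. Since $a$ can be decreased without limit, $\gamma\ge0$. If $\gamma=0$, then $-\lambda$ separates $K_t$ from $D_t(z)$ in the sense of the separation theorem, contrary to Assumption 1. We may therefore take $\gamma=1$.

Set $s=\phi_t(d)$ and take the suprema over $a$ and $s'$. This gives
$$h_t(d)+V_{t+1}(d)\le V_t(z)-\sigma+\langle\lambda,\phi_t(d)\rangle\quad\forall d\in\Xi_t,\qquad\text{where }\ \sigma=\sup_{s'\in D_t(z)}\langle\lambda,s'\rangle<\infty. \tag{5}$$
Finiteness of $\sigma$ forces $R\succeq0$, and then $\sigma=q^\top\mu_t(z)+|q|^\top\delta_t+R\cdot M_t$. Define
$$p_t(z)=V_t(z)-\sigma,\quad q_t^u(z)=\max(q,0),\quad q_t^l(z)=\max(-q,0),\quad R_t(z)=R.$$
Then $v_t(z)=V_t(z)$, and the right side of (5) is $\ell_t(z,d)$.

Inequality (5) also shows that $V_{t+1}<\infty$ everywhere. Since $V_1\le B$, the construction applies successively to every $t$ and $z$. Thus $v_t=V_t$ for all $t$, and (5) together with $V_1\le B$ is (S). ∎

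Measurable selection drops out for two reasons. In the sufficiency part, $v_{t+1}$ only sits between two Borel functions and is never integrated. In the necessity part, a point of a convex hull involves finitely many realizations, so only finitely many policies have to be combined.

### 3.3. Conservative and Nested Reformulations

The first consequence is the sufficiency part applied to constant multipliers.

**Corollary 1** (NS, Theorem 5). *If (S) holds with multipliers that do not depend on $z$, then (C-DRO) holds.*

The nested form, which NS need before they can dualize, played no role above. It too follows from (4), whose proof used neither (C-DRO) nor Assumption 1. Let $g_T=0$ and
$$g_{t-1}(z)=\sup_{Q\in\mathcal U_t(z)}\mathbb E_Q[h_t+g_t].$$

**Corollary 2** (NS, Proposition 1). *Suppose the $g_t$ are measurable, so that these expectations are defined. Then $g_{t-1}=V_t$ for all $t$. In particular, (C-DRO) is equivalent to $g_0\le B$.*

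*Proof.* We use the standard fact that an integrable random vector $X$ with values in a finite-dimensional convex set $C$ has its mean in $C$. Otherwise, separate $C$ from $\{\mathbb EX\}$ by a functional $f$. Then $X$ lies almost surely in the lower-dimensional convex set $C\cap\{f=f(\mathbb EX)\}$, and induction on the dimension gives a contradiction.

Assume $g_t=V_{t+1}$, which is true for $t=T$. Monotonicity gives $V_t\le g_{t-1}$. Conversely, let $Q\in\mathcal U_t(z)$ and let $c<\mathbb E_Q[h_t+g_t]$ be real. For large $k$, the function $a=\min(h_t+g_t,k)-1/k$ is $Q$-integrable with mean above $c$. The pair $(\phi_t,a)$ lies in $G_t$ almost surely, so its mean lies in $G_t$. By (4), $c<V_t(z)$. ∎

**Remark.** Assumption 1 can therefore be replaced by what NS use tacitly: for every $t$ and $z$, there are multipliers with $h_t+g_t\le\ell_t(z,\cdot)$ and $v_t(z)=g_{t-1}(z)$. Under (C-DRO), they satisfy $v_1=g_0=V_1\le B$ and hence solve (S). Every case in which the original dualization is valid is thus covered.

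### 3.4. Sharpness of the Qualification

For a theorem about arbitrary losses, Assumption 1 is already forced in one period.

**Proposition 1.** *Let $T=1$, and let $\Xi_1$ have nonempty interior. If Assumption 1 fails, there is a Borel loss $h_1\ge0$ whose worst-case expectation is $0$ and for which (S) is infeasible for every $B$.*

*Proof.* Separating $D_1$ from $K_1$ gives $\lambda\neq0$ such that
$$\psi(d)=\langle\lambda,\phi_1(d)\rangle-\sup_{s\in D_1}\langle\lambda,s\rangle$$
is nonnegative on $\Xi_1$. Every $Q\in\mathcal U_1$ has $\mathbb E_Q[\psi]\le0$, so $Q(\psi>0)=0$. Since $\psi$ is a nonconstant polynomial, $\Xi_1\cap\{\psi>0\}$ contains a ball.

Choose distinct points $d^1,d^2,\dots$ in that ball. Set $h_1(d^k)=k$, and $h_1=0$ elsewhere. Then $\mathbb E_Q[h_1]=0$ for all $Q\in\mathcal U_1$. However, $h_1$ is unbounded on a bounded set, so no quadratic dominates it. ∎

## 4. Conclusion

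The exact reformulation of a distributionally robust constraint over connected moment sets follows from two facts. Finitely many adversarial policies can be merged into one that is at least as harmful as each, and disjoint convex sets in finite dimensions can be separated. The argument identifies the dual objective $v_t$ with the worst-case cost-to-go. It also locates the role of the constraint qualification, which is to rule out a vertical separating hyperplane. In the ellipsoidal models, one summation along a fixed trajectory replaces the period-by-period elimination.

## References

Beiglböck M, Nutz M (2014) Martingale inequalities and deterministic counterparts. *Electronic Journal of Probability* 19. arXiv:1401.4698.

Ben-Tal A, El Ghaoui L, Nemirovski A (2009) *Robust Optimization* (Princeton University Press).

Bertsekas DP, Shreve SE (1978) *Stochastic Optimal Control: The Discrete Time Case* (Academic Press).

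Blackwell D (1965) Discounted dynamic programming. *Annals of Mathematical Statistics* 36:226–235.

Bryson AE, Ho YC (1969) *Applied Optimal Control* (Blaisdell).

Chen LL, Roth J (2026) Repair-based duality for distributionally robust optimization via conditional-moment optimal transport. arXiv:2603.20503.

Delage E, Ye Y (2010) Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Operations Research* 58:595–612.

Isii K (1962) On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics* 14:185–197.

Kemperman JHB (1968) The general moment problem, a geometric approach. *Annals of Mathematical Statistics* 39:93–122.

Lorca Á, Sun XA (2015) Adaptive robust optimization with dynamic uncertainty sets for multi-period economic dispatch under significant wind. *IEEE Transactions on Power Systems* 30:1702–1713.

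Nohadani O, Sharma K (2022) Optimization under connected uncertainty. *INFORMS Journal on Optimization* 4:326–346. arXiv:2202.10602.

Pichler A, Shapiro A (2021) Mathematical foundations of distributionally robust multistage optimization. arXiv:2101.02498.

Rockafellar RT (1970) *Convex Analysis* (Princeton University Press).

Shapiro A (2001) On duality theory of conic linear problems. Goberna MÁ, López MA, eds., *Semi-Infinite Programming: Recent Advances* (Kluwer), 135–165.

Zhang L, Yang J, Gao R (2022) A short and general duality proof for Wasserstein distributionally robust optimization. arXiv:2205.00362.
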